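# On the Reconstructable Subspace and the Range of Scale-Limited Extrapolation with Rational Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the part of a scale-limited signal that can be recovered from its values on a measurable set, for wavelet subspaces with a rational (FIR or IIR) lowpass filter. The answer depends on two integers $r_+$ and $r_-$, which count the poles of the filter inside and outside the unit circle after a reduction. Observations on a set of positive measure determine the whole future when $r_+>0$ and the whole past when $r_->0$. For a bounded observation set these conditions are also necessary. Under a separation condition on the poles, which holds for all filters with algebraic coefficients, we also determine the sensitivity to noise for bounded observation sets. If $r=r_++r_->0$, the eigenvalues of the scale-limited time-concentrated operator satisfy $\log(1/\lambda_k)\asymp 2^{k/r}$ as $k\to\infty$. If $r_+>0$, noise of size $\epsilon$ permits forward extrapolation at scale $J$ over a distance $2^{-J}r_+\log_2\log(1/\epsilon)+O(1)$.

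## 1 Introduction

A band-limited signal is determined by any of its segments. The prolate spheroidal wave functions [10] describe how well it can be recovered, and the algorithm of Papoulis and Gerchberg [2], [9] carries out the recovery. Xia, Kuo and Zhang [13] replaced the band-limited space by a wavelet subspace $\mathcal P_J$ and obtained corresponding results for analytic scaling functions. Woerdeman and Aldroubi [12] treated an extrapolation problem in wavelet subspaces by Hankel-type operators.

For a general wavelet subspace, one has to ask how much of a signal is determined by a segment, and how much of that survives noise. The main theorem of Lin and Kuo [6, Theorem 1] addresses the first question. It splits $\mathcal P_J$ as $\mathcal U_J\oplus\mathcal U_J^\perp$, where $\mathcal U_J$ is reconstructable from $[-T,T]$ and $\mathcal U_J^\perp$ consists of the signals vanishing there. It does not say which signals these are, or whether any nonzero ones exist. The size of the interval $[-\Pi,\Pi]$ on which the signal is determined is left open in [6].

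For compactly supported scaling functions, the answer follows from local linear independence. Meyer [8] proved that the translates of a Daubechies scaling function which meet $(0,1)$ are linearly independent there. Lemarié and Malgouyres [4], [5] extended this to subintervals and to general minimal compactly supported generators. Dobrić, Gundy and Hitczenko [1] extended it to sets of positive measure when the generator is continuous. These proofs use the finite dimension of the space of restrictions to a bounded interval. They do not apply to recursive filter banks, such as those of Herley and Vetterli [3], where this space can have infinite dimension.

In this research we compute $\mathcal U_J$ for every rational filter and every measurable observation set. We construct a generator whose translates are locally linearly independent on all measurable sets, with square-summable infinite combinations allowed. Its support is a bounded interval, a half-line or the whole line, according to the poles of the filter. This makes the decomposition of [6] explicit and gives the exact value of $\Pi$ for rational filters. It also extends the independence theorems above beyond compact support, with no continuity assumption. We then answer the second question by upper and lower bounds of matching order, for bounded observation sets and under a separation condition on the poles. To our knowledge, the results for spaces without a compactly supported generator are new.

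The paper is organized as follows. Section 2 constructs the generator, and Section 3 derives local estimates. The main theorem is proved in Section 4. Noisy data and eigenvalues are studied in Section 5. Section 6 gives examples and shows that $\mathcal U_J=\mathcal P_J$ is generic in a standard class of smooth filters. Section 7 concludes.

## 2 Scale-limited Signals with Rational Filters

Signals are complex-valued, and equalities between them hold almost everywhere. We write $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$ and $f_{jk}(t)=2^{j/2}f(2^jt-k)$. The norms of $L^2(\mathbf R)$ and $L^2(E)$ are $\|\cdot\|$ and $\|\cdot\|_E$. On the unit circle $\mathbf T$, the normalized $L^2$ norm is $\|\cdot\|_2$ and the Hardy space is $\mathcal H^2$.

Let $\phi\in L^2(\mathbf R)$, and let $\mathcal P_j$ be the closed span of $\{\phi_{jk}\}_{k\in\mathbf Z}$. In Sections 2–5 we assume the following.

**(A1)** The functions $\phi_{0k}$ form a Riesz basis of $\mathcal P_0$, and $\hat\phi$ is continuous and nonzero at $0$.

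**(A2)** $\phi=\sum_kh_k\phi_{1k}$, where the filter $m(z)=\sum_kh_kz^k$, $z\in\mathbf T$, is a rational function.

Let $E\subset\mathbf R$ be measurable, and let $\mathbf P_J$ and $\mathbf P_E$ be the orthogonal projections onto $\mathcal P_J$ and $L^2(E)$. The scale-limited time-concentrated operator is $H=\mathbf P_E\mathbf P_J$, and $\mathcal U_J$ is the closure of the range of $H^*$. Its orthogonal complement in $\mathcal P_J$ is
$$\mathcal U_J^\perp=\{f\in\mathcal P_J:\ f=0\text{ on }E\}.\tag{2.1}$$
For $E=[-T,T]$ these are the spaces of [6].

The map $F(z)\mapsto m(z)F(z^2)$ converts coefficients at scale $0$ into coefficients at scale $1$. By (A1) it is bounded and bounded below on $L^2(\mathbf T)$. Hence $m$ has no pole on $\mathbf T$, and $m(z)$ and $m(-z)$ have no common zero there.

We now define $r_\pm$. Let $\Omega=\{z\ne0:|z|\ne1\}$. Let $\nu(z)$ be the order of $m$ at $z$, positive at zeros and negative at poles. Define $d:\Omega\to\mathbf Z$ by $d=0$ near $\mathbf T$ and
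$$d(z^2)=\max\{d(z)-\nu(z),\ d(-z)-\nu(-z)\}.\tag{2.2}$$
This determines $d$, because iterated square roots approach $\mathbf T$ and $\nu=0$ on $\Omega$ near $\mathbf T$. By induction, $d$ vanishes outside
$$\mathcal O=\{\sigma^{2^j}:\ \sigma\in\Omega,\ \nu(\sigma)\ne0,\ j\ge0\}.$$

Only finitely many $z$ have both $z$ and $-z$ in $\mathcal O$. Indeed, for fixed $\sigma,\tau\in\Omega$ the equation $\sigma^{2^i}=-\tau^{2^j}$ has at most one solution $(i,j)$, since the moduli fix $i-j$ and squaring removes the sign. Thus $d(z^2)=\max\{d(z),0\}$ for $z\in\mathcal O$ near $0$ or $\infty$, and $d\ge0$ near $0$ and $\infty$.

We can therefore fix $\rho\in(0,1/2)$ with two properties. First, no point of $\mathcal O$ has modulus $\rho^{\pm2^i}$, $i\in\mathbf Z$. Second, whenever $0<|z|\le\rho$ or $|z|\ge1/\rho$, we have $\nu(z)=0$ and $d(z)\ge0$, and at most one of $\pm z$ lies in $\mathcal O$. Put
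$$r_+=\sum_{\rho^2<|z|<\rho}d(z),\qquad r_-=\sum_{\rho^{-1}<|z|<\rho^{-2}}d(z).\tag{2.3}$$
These integers require finitely many steps of (2.2). They do not depend on $\rho$, since from these annuli onward $d$ is constant along each orbit and orbits do not merge.

Let $u$ be a rational function with order $d(z)$ at each $z\in\Omega$ satisfying $\rho^2<|z|<\rho^{-2}$, and with no other zeros or poles in $\mathbf C\setminus\{0\}$. Normalize it by $u(1)\hat\phi(0)=1$, and define the *reduced generator* $\theta$ by
$$\hat\theta(\xi)=u(e^{-i\xi})\hat\phi(\xi).$$
Its translates form a Riesz basis of $\mathcal P_0$, and its filter is $a(z)=m(z)u(z^2)/u(z)$. This change of generator is modeled on Lemarié's minimal scaling function [4].

**Lemma 1** *We have $a=P/Q$ for Laurent polynomials $P$ and $Q$ whose zeros in $\mathbf C\setminus\{0\}$ have the following properties.*

1. *The zeros of $P$ lie in $\rho<|z|<1/\rho$, and $P(z)$ and $P(-z)$ have no common zero.*
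2. *Counting multiplicity, $Q$ has $r_+$ zeros in $\rho^2<|z|<\rho$, has $r_-$ zeros in $\rho^{-1}<|z|<\rho^{-2}$, and has no others.*
3. *If $p\ne p'$ are zeros of $Q$, then $p^{2^j}\ne p'^{\,2^j}$ for all $j\ge0$.*

*Proof:* On $\mathbf T$, the functions $a$ and $m$ have the same orders. For $z\in\Omega$ with $\rho<|z|<1/\rho$, the order of $a$ is $\nu(z)+d(z^2)-d(z)$. By (2.2), this is nonnegative and is zero for at least one of $\pm z$. In the two annuli of (2.3) the order is $-d(z)\le0$, and elsewhere it is zero. This proves Properties 1 and 2. If Property 3 failed, then $p^{2^i}=-p'^{\,2^i}$ for some $i\geq0$, contrary to the choice of $\rho$. □

The reflection $t\mapsto-t$ replaces $a(z)$ by $a(1/z)$ and preserves Lemma 1 with $r_+$ and $r_-$ interchanged. Each statement below therefore has a reflected version. The letters $C$ and $c$ denote positive constants which may change from line to line.

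For $F=\sum c_kz^k\in L^2(\mathbf T)$, put $\Theta F=\sum c_k\theta_{0k}$ and $\|F\|_*=\|\Theta F\|$. This norm is equivalent to $\|F\|_2$, and $SF(z)=a(z)F(z^2)$ is an isometry for it. For $f\in\mathcal P_0$ and $j\ge0$, write
$$f=\sum_kc_{j,k}\theta_{jk},\qquad F_j(z)=\sum_kc_{j,k}z^k,\qquad F_{j+1}=SF_j .$$
Let $\chi$ be the indicator function of $[0,1)$, and put $g_j=\sum_kc_{j,k}\chi_{jk}$. These step functions are bounded in $L^2$ and satisfy $\hat g_j(\xi)\hat\theta(2^{-j}\xi)=\hat f(\xi)\hat\chi(2^{-j}\xi)$. Hence $g_j\to f$ weakly.

Finally, set
$$s_l=\rho^{2^l}\quad(l\in\mathbf Z),\qquad B_n(z)=\prod_{j=1}^n\prod_p\big(z-p^{2^j}\big)\quad(n\ge0),$$
where $p$ runs, with multiplicity, over the $r_+$ zeros of $Q$ in $0<|z|<1$. Note that $s_{j+1}<|p^{2^j}|<s_j$, and that $c\le|B_n|\le C$ on $\mathbf T$ uniformly in $n$.

**Lemma 2** *There is $K>0$ with the following property. If $F=B_nG$ with $G\in\mathcal H^2$, and $s=s_l$ with $l\le n+1$, then $f=\Theta F$ satisfies*
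$$\|s^tf(t)\|\le Cs^{-K}\|F(s\,\cdot)\|_2 .$$

*Proof:* We have $F_j(z)=a(z)a(z^2)\cdots a(z^{2^{j-1}})F(z^{2^j})$. Suppose that $s_{l-j}\le|z|<1$ and that one of the factors has a pole at $z$. Then $z^{2^i}$ is a zero $p$ of $Q$ for exactly one $i<j$. Since $s_{j-i}>|p^{2^{j-i}}|\ge s_l$, we have $1\le j-i\le n$. The pole is therefore cancelled by a zero of $B_n(z^{2^j})$. Thus $F_j$ is holomorphic on $s_{l-j}\le|z|<1$, with Laurent coefficients $c_{j,k}$.

With respect to $\|\cdot\|_*$, the operator $X(z)\mapsto a(s_iz)X(z^2)$ has norm at most
$$1+C\max_{z\in\mathbf T}|a(s_iz)-a(z)|\le s_i^{-K}$$
for some $K$ and all $i\in\mathbf Z$. Indeed, the maximum is finite for each $i$, is $O(1-s_i)$ as $i\to-\infty$, and is at most a fixed power of $1/s_i$ as $i\to\infty$. Since $\prod_{i<l}s_i=s$, iteration gives
$$\|s^tg_j(t)\|\le\|F_j(s_{l-j}\,\cdot)\|_2\le Cs^{-K}\|F(s\,\cdot)\|_2 .$$
Pass to the weak limit on each bounded interval. □

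Taking $F=1$ and $n=l=0$, and then reflecting, we obtain
$$\rho^{-|t|}\theta(t)\in L^2(\mathbf R).\tag{2.4}$$

Suppose that $r_+=0$. Then $B_n=1$, and letting $l\to\infty$ shows that $\theta=0$ on $(-\infty,-K)$. Let $t_0$ be the left endpoint of the support of $\theta$. If $c_{k_0}\neq0$, the support of $\sum_{k\ge k_0}c_k\theta_{0k}$ begins at $t_0+k_0$. Applied to the refinement equation, this gives $2t_0=t_0+\alpha$, where $\alpha$ is the lowest exponent in the Fourier series of $a$. Thus $t_0=\alpha$.

Likewise, if $r_-=0$, the support ends at the highest exponent $\beta$. We put $\alpha=-\infty$ if $r_+>0$ and $\beta=\infty$ if $r_->0$. In all cases $\theta$ vanishes outside $(\alpha,\beta)$.

## 3 Local Estimates for Scale-limited Signals

Let $\Gamma(e^{-i\xi})=\sum_k|\hat\theta(\xi+2\pi k)|^2$, so that $\|F\|_*^2$ is the mean of $|F|^2\Gamma$ over $\mathbf T$. By (2.4) and the Riesz property, $\Gamma$ is real-analytic and positive. Also $\Gamma(1)\ge|\hat\theta(0)|^2=1$. Therefore
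$$\|g_j\|^2=\frac1{2\pi}\int\frac{|\hat f(\xi)|^2}{\Gamma(e^{-i2^{-j}\xi})}\,d\xi\ \longrightarrow\ \frac{\|f\|^2}{\Gamma(1)}\le\|f\|^2 .$$
Together with weak convergence, this shows that $g_j\to f$ in norm.

The next lemma says that coefficients can be computed locally. For compactly supported generators this is the familiar existence of a local dual [4], [11]. We obtain it here from finite filters whose lengths grow linearly with the scale.

**Lemma 3** *There is an integer $N\geq1$ such that, for all $f\in\mathcal P_0$, $j\ge0$ and $k\in\mathbf Z$,*
$$|c_{j,k}|\le C\|f\|_{2^{-j}[k-N,k+N]}.$$

*Proof:* Since $2^{-j/2}f(2^{-j}(t+k))\in\mathcal P_0$, it suffices to estimate $c_{0,0}$. Put $[X]_{\rm ev}(z)=\frac12(X(z)+X(-z))$. For bounded $b$, define $R_b$ by $(R_bF)(z^2)=[bF]_{\rm ev}(z)$. The adjoint of $S$ for $\|\cdot\|_*$ is $R_{a^*}$, where $a^*(z)=\overline{a(z)}\,\Gamma(z)/\Gamma(z^2)$. It has norm one, and $S^*S=I$ gives $[aa^*]_{\rm ev}=1$.

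The function $a^*/Q$ is real-analytic on $\mathbf T$. For $i\ge1$ there is therefore a Laurent polynomial $b_i$, with exponents in $[-Ci,Ci]$, such that $|b_i-a^*/Q|\le2^{-i}$ on $\mathbf T$. The even Laurent polynomial $v_i=1-[Pb_i]_{\rm ev}$ is $O(2^{-i})$ there.

By Lemma 1, there are Laurent polynomials $X,Y$ with $P(z)X(z)+P(-z)Y(z)=1$. Then $b_0(z)=X(z)+Y(-z)$ satisfies $[Pb_0]_{\rm ev}=1$. Let $R^{(i)}=R_b$ with $b=Q(b_i+v_ib_0)$. We have
$$R^{(i)}S=I,\qquad\|R^{(i)}\|_*\le1+C2^{-i}.$$
Moreover, the $k$th coefficient of $R^{(i)}F$ involves only coefficients of $F$ with indices within $Ci$ of $2k$.

It follows that $F_0=R^{(1)}\cdots R^{(j)}F_j$ and that these products are uniformly bounded. The coefficient $c_{0,0}$ involves only those $c_{j,k}$ with $|k|\le\sum_{i\le j}Ci2^{j-i}<N2^j$, for a fixed $N$. Hence $|c_{0,0}|\le C\|g_j\|_{[-N,N]}$. Let $j\to\infty$. □

We next cut a signal at the origin. Put $F_j^+=\sum_{k\ge0}c_{j,k}z^k$ and
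$$e_j(z)=Q(z)F_{j+1}^+(z)-P(z)F_j^+(z^2).\tag{3.1}$$
Let the exponents of $P$ and $Q$ lie in $[-D,D]$. The same expression formed with the negative-index parts equals $-e_j$. Thus $e_j$ is a Laurent polynomial with exponents in $[-D,D]$. Its coefficients are fixed linear combinations of $c_{j,k}$ and $c_{j+1,k}$ with $0\le k\le2D$. With $L=N+2D$, Lemma 3 gives
$$\|e_j\|_2\le C\|f\|_{[-L,L]}\qquad(j\ge0).\tag{3.2}$$

**Lemma 4** *There is $W_0\in L^2(\{|t|\ge1\})$ such that, for every $f\in\mathcal P_0$,*
$$\big|f(t)\mathbf 1_{\{t>0\}}-\Theta F_0^+(t)\big|\le W_0(t)\,\|f\|_{[-L,L]},\qquad|t|\ge1 .$$

*Proof:* Let $f_j=\sum_{k\ge0}c_{j,k}\theta_{jk}$, so that $f_0=\Theta F_0^+$. By (2.4),
$$\|f_j\|_{(-\infty,-1]}+\|f-f_j\|_{[1,\infty)}\le C\|f\|\sum_{k\ge0}\rho^{2^j+k}\longrightarrow0 .$$
The coefficients of $f_{j+1}-f_j$ at scale $j+1$ are those of $e_j/Q$. Put $\omega=\Theta(1/Q)$. By (3.2),
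$$|f_{j+1}-f_j|\le C\|f\|_{[-L,L]}\sum_{|k|\le D}|\omega_{j+1,k}|.$$
The Fourier coefficients of $1/Q$ decay exponentially, so $e^{c|t|}\omega\in L^2$ for some $c>0$. Hence $\|\omega_{jk}\|_{\{|t|\ge1\}}\le Ce^{-c2^j}$ for $|k|\le D$. Take $W_0=C\sum_{j\ge1}\sum_{|k|\le D}|\omega_{jk}|$. □

We can now replace an arbitrary observation set by an interval. Density points were used for this purpose in the finite-dimensional setting of [1]. We use two of them, together with a Whitney decomposition of the interval between them.

**Lemma 5** *If $|E|>0$, there are points $x<y$ of $E$ such that $\|f\|_{[x,y]}^2\le2\|f\|_E^2$ for all $f\in\mathcal P_0$.*

*Proof:* Apply Lemma 4 to $f(t-1)$ and $f(t+2)$. For $t\in[0,1]$ this gives
$$|f(t)|\le\sum_{|k|\le1}|c_{0,k}\theta(t-k)|+\big(W_0(t+1)+W_0(t-2)\big)\|f\|_{[-M,M]},\qquad M=L+2 .$$
By Lemma 3, there is thus a fixed $W\in L^2[0,1]$ with $|f|\le W\|f\|_{[-M,M]}$ on $[0,1]$.

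Put $A=3(2M+1)$. Choose $\eta>0$ such that $\int_ZW^2\le1/(2A)$ whenever $Z\subset[0,1]$ and $|Z|\le\eta$. For $I=2^{-j}[k,k+1)$ with $j\ge0$, let $I^*=2^{-j}[k-M,k+M]$. Rescaling shows that
$$|I\setminus E|\le\eta|I|\quad\Longrightarrow\quad\|f\|_I^2\le\|f\|^2_{I\cap E}+\frac1{2A}\|f\|_{I^*}^2 .\tag{3.3}$$

By Lebesgue's density theorem, there is $h_0\in(0,1)$ such that uncountably many $t\in E$ satisfy
$$|[t-h,t+h]\setminus E|\le\frac{\eta h}{6M}\qquad\text{for all }0<h\le h_0 .$$
Choose two such points with $0<y-x<h_0/3$. The maximal dyadic intervals $I\subset(x,y)$ with $\operatorname{dist}(I,\{x,y\})\ge2M|I|$ partition $(x,y)$. By maximality, $\operatorname{dist}(I,\{x,y\})\le(4M+1)|I|$. So each $I$ lies within distance $6M|I|<h_0$ of $x$ or of $y$, and (3.3) applies to it.

Moreover, $I^*\subset(x,y)$, and $M|I|\le\operatorname{dist}(t,\{x,y\})\le7M|I|$ for $t\in I^*$. A given point therefore lies in $I^*$ for at most three lengths $|I|$, and for at most $A$ intervals in all. Summing (3.3) gives
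$$\|f\|^2_{[x,y]}\le\|f\|_E^2+\tfrac12\|f\|^2_{[x,y]}.\qquad\square$$

## 4 Reconstructability of Scale-limited Signals

A pole $p$ inside the unit circle makes the numbers $F_0^+(p^2),F_0^+(p^4),\dots$ observable near the origin. To see this, write (3.1) as $F_j^+(z^2)=F_{j+1}^+(z)/a(z)-e_j(z)/P(z)$ and iterate. For $j\ge1$,
$$F_0^+(z^{2^j})+Y_j(z)=\frac{F_j^+(z)}{a(z)a(z^2)\cdots a(z^{2^{j-1}})},\qquad Y_j(z)=\sum_{i=0}^{j-1}\frac{e_{j-1-i}(z^{2^i})}{P(z^{2^i})\prod_{i<h<j}a(z^{2^h})}.\tag{4.1}$$
By Lemma 1, the functions $1/P$ and $1/a$ are holomorphic on $0<|z|\le\rho$ and are bounded there by $|z|^{-C}$. Hence $F_0^+(z^{2^j})+Y_j(z)$ vanishes at each zero of $Q$ in this region, to at least its multiplicity. By (3.2), we also have
$$|Y_j(z)|\le e^{C2^j}\|f\|_{[-L,L]},\qquad\rho^2\le|z|\le\rho .\tag{4.2}$$

**Lemma 6** *If $r_+>0$ and $f\in\mathcal P_0$ vanishes on $[x,y]$, where $x<y$, then $f$ vanishes on $[x,\infty)$.*

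*Proof:* Choose $j\ge0$ and $k$ with $2^{-j}[k-L,k+L]\subset[x,y]$. After rescaling, we may assume that $f=0$ on $[-L,L]$, and it suffices to prove that $f=0$ on $[1,\infty)$. Let $p$ be a zero of $Q$ with $0<|p|<1$. By (4.1) and (4.2), $F_0^+(p^{2^j})=0$ for every $j\ge1$. These points accumulate at $0$, so $F_0^+=0$. Now apply Lemma 4. □

We come to the main theorem. For a measurable set $E$, put
$$\mathbf K_J(E)=\{k\in\mathbf Z:\ |2^JE\cap(\alpha+k,\beta+k)|>0\}.$$
Recall that $\alpha=-\infty$ exactly when $r_+>0$, and $\beta=\infty$ exactly when $r_->0$. Let $\theta^\circ$ be the dual generator in $\mathcal P_0$, whose Fourier transform is $\hat\theta(\xi)/\Gamma(e^{-i\xi})$.

**Theorem 1** *Assume (A1) and (A2). Let $J\in\mathbf Z$, and let $E\subset\mathbf R$ be measurable. A signal $f=\sum_kc_k\theta_{Jk}$ with $(c_k)\in\ell^2$ vanishes on $E$ if and only if $c_k=0$ for every $k\in\mathbf K_J(E)$. Consequently,*
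$$\mathcal U_J=\overline{\rm span}\,\{\theta^\circ_{Jk}:k\in\mathbf K_J(E)\},\qquad\mathcal U_J^\perp=\overline{\rm span}\,\{\theta_{Jk}:k\notin\mathbf K_J(E)\}.$$
*In particular, if $E$ is bounded and $|E|>0$, then $\mathcal U_J=\mathcal P_J$ if and only if $r_+>0$ and $r_->0$, and $\dim\mathcal U_J<\infty$ if and only if $r_+=r_-=0$.*

*Proof:* By dilation we may take $J=0$. The condition on $(c_k)$ is sufficient because $\theta$ vanishes outside $(\alpha,\beta)$.

Conversely, let $f=0$ on $E$, and let $k\in\mathbf K_0(E)$. Since $\alpha$ and $\beta$ are integers or infinite, there is an integer $l$ such that $(l,l+1)\subset(\alpha+k,\beta+k)$ and $|E\cap(l,l+1)|>0$. By Lemma 5, applied to this intersection, $f$ vanishes on an interval $[x,y]\subset(l,l+1)$. We prove that $c_k=0$ in three cases.

*Case 1: $r_+>0$ and $r_->0$.* Lemma 6 and its reflection give $f=0$.

*Case 2: exactly one of $r_\pm$ is positive.* By reflection, suppose that $r_+=0<r_-$. Then $f=0$ on $(-\infty,y]$. By Lemma 3, the coefficients with sufficiently negative index vanish. If $f\ne0$, let $k_0$ be the least index with $c_{k_0}\ne0$. The support of $f$ begins at $\alpha+k_0$, so $\alpha+k_0\ge y>l\ge\alpha+k$. Hence $k<k_0$ and $c_k=0$.

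*Case 3: $r_+=r_-=0$.* What remains is the known local independence on intervals [4], [5]; we include a proof. After translating $\theta$ by an integer, $a$ is a polynomial of degree $n=\beta-\alpha\ge1$ with $a(0)\ne0$. Call $2^{-j}[i,i+1]$ *null* if $c_{j,h}=0$ for $i-n<h\le i$. By Lemma 3, some dyadic subinterval of $[x,y]$ is null. It suffices to show that the parent of a null interval is null, since then $[l,l+1]$ is null.

Shift indices so that the parent, at scale $j$, has index $n-1$. The null child has index $2n-2+\sigma$, where $\sigma\in\{0,1\}$. Put $Z(z)=\sum_{h=0}^{n-1}c_{j,h}z^h$. The $n$ vanishing coefficients of the child are the coefficients of $a(z)Z(z^2)$ with indices $n-1+\sigma,\dots,2n-2+\sigma$. Thus there are polynomials $X,Y$ with
$$a(z)Z(z^2)=X(z)+z^{2n-1+\sigma}Y(z),\qquad\deg X\le n-2+\sigma .$$
Multiply by $a(-z)$. The left side becomes even, and the two terms on the right have no exponent in common. Hence $a(-z)X(z)=a(z)X(-z)$. By Lemma 1, $a$ divides $X$, so $X=0$. Then $z^{2n-1}$ divides $Z(z^2)$, which forces $Z=0$.

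The remaining assertions follow from (2.1) and the biorthogonality of the two Riesz bases. □

Say that $E$ *determines* a measurable set $E'$ if any two signals in $\mathcal P_J$ which agree on $E$ also agree on $E'$. The following corollary answers the question of [6] about $\Pi$ for rational filters.

**Corollary 1** *Assume (A1) and (A2), and let $T>0$. Up to null sets, the largest set determined by $[-T,T]$ is $(-\Pi_-,\Pi_+)$, where*
$$\Pi_\pm=\begin{cases}2^{-J}\lceil2^JT\rceil,&r_\pm=0,\\ \infty,&r_\pm>0.\end{cases}$$

*Proof:* By Theorem 1, $E$ determines $E'$ if and only if $\mathbf K_J(E')\subset\mathbf K_J(E)$. With $q=\lceil2^JT\rceil$, the index set of $[-T,T]$ is $\{k:-q-\beta<k<q-\alpha\}$. A subset of $2^{-J}(l,l+1)$ of positive measure has index set $\{k:l+1-\beta\le k\le l-\alpha\}$. The inclusion holds exactly when $l<q$ or $\alpha=-\infty$, and also $l\ge-q$ or $\beta=\infty$. □

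The successive errors of the generalized Papoulis–Gerchberg iteration [6], [13] are $((I-\mathbf P_E)\mathbf P_J)^nf$. By von Neumann's theorem on alternating projections, they converge to the projection of $f$ onto $\mathcal U_J^\perp$. For bounded $E$ of positive measure, the iteration therefore recovers every $f\in\mathcal P_J$ exactly when $r_+r_->0$.

## 5 Noisy Data Extrapolation

In this section $E$ is bounded, $|E|>0$ and $T=\sup E$. Constants may depend on $E$ and $J$. We need a quantitative form of Property 3 in Lemma 1.

**(A3)** Any two distinct poles $p,p'$ of $a(z)$ in $0<|z|<1$ satisfy $|p^{2^j}-p'^{\,2^j}|\ge e^{-C2^j}$ for all $j\ge0$. The same holds for $a(1/z)$.

The inequality is automatic when $|p|\ne|p'|$. Condition (A3) also holds whenever $m$ is a quotient of polynomials with algebraic coefficients, by Liouville's argument. In that case, choose an integer $q\geq1$ such that $qp$ and $qp'$ are algebraic integers. Then $q^{2^j}(p^{2^j}-p'^{\,2^j})$ is a nonzero algebraic integer in a fixed number field. Its conjugates have modulus at most $e^{C2^j}$, and their product has modulus at least one.

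When $r_+>0$, we fix $\rho_1>\rho^2$ smaller than the modulus of every zero of $Q$ in $0<|z|<1$.

**Lemma 7** *Assume (A3) and $r_+>0$. For $f\in\mathcal P_0$ and $n\ge1$, write $F_0^+=V+B_nG$, where $V$ is a polynomial of degree less than $r_+n$ and $G\in\mathcal H^2$. Then*
$$\|V\|_2\le e^{C2^n}\|f\|_{[-L,L]},\qquad\|G\|_2\le C\|f\|.$$

*Proof:* The function $V/B_n$ is the sum of the principal parts of $F_0^+/B_n$ in the unit disk. Hence $G$ is the orthogonal projection of $F_0^+/B_n$ onto $\mathcal H^2$, which gives the second bound.

Consider the principal part at $p^{2^j}$, where $1\le j\le n$. The map $z\mapsto z^{2^j}$ is conformal near $p$, so the value of this principal part at $\zeta\in\mathbf T$ is
$$\operatorname*{Res}_{z=p}\ \frac{2^jz^{2^j-1}F_0^+(z^{2^j})}{B_n(z^{2^j})\,(\zeta-z^{2^j})}.$$
By Lemma 1, the order of $B_n(z^{2^j})$ at $p$ equals that of $Q$. By (4.1), we may therefore replace $F_0^+(z^{2^j})$ by $-Y_j(z)$.

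We compute the residue on the circle $|z-p|=\tau$, where $\tau=e^{-C_12^j}$ and $C_1$ is a large fixed constant. The closed disk lies in $\rho_1\le|z|\le\rho$, and on it
$$\tfrac12\,2^j|p|^{2^j-1}|z-p|\le|z^{2^j}-p^{2^j}|\le2\tau .$$
By (A3), it follows that $|z^{2^j}-p'^{\,2^j}|\ge e^{-C2^j}$ there for every other pole $p'$ in $0<|z|<1$. If $i\ne j$ and $h=\min(i,j)$, comparison of moduli gives, for every such pole and for $p'=p$,
$$|z^{2^j}-p'^{\,2^i}|\ge\rho_1^{2^h}-\rho^{2^{h+1}}\ge e^{-C2^h}.$$
Thus $p$ is the only singularity in the disk. Since $\sum_{i\le n}2^{\min(i,j)}\le2^{n+1}$, we have $|B_n(z^{2^j})|\ge e^{-C2^n}$ on the circle. Also $|\zeta-z^{2^j}|\ge1/2$. By (4.2), the residue is at most $e^{C2^n}\|f\|_{[-L,L]}$ in modulus. There are at most $r_+n$ principal parts, and summing them proves the first bound. □

**Lemma 8** *If $r_+>0$, then for $G\in\mathcal H^2$, $n\ge0$ and $x\ge0$,*
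$$\|\Theta(B_nG)\|_{(-\infty,x]}\le C\exp\big(-c\,2^{n-x/r_+}\big)\|G\|_2 .$$

*Proof:* Put $l=n-\lceil(x+K)/r_+\rceil$. If $l<1$, then $2^{n-x/r_+}\le C$, and the estimate follows from the boundedness of $B_n$ on $\mathbf T$.

Otherwise, let $|z|=s_l$. The factors of $B_n$ with $j<l$ have modulus at most $1$, and those with $j\ge l$ have modulus at most $s_l(1+s_j/s_l)$. Hence $|B_n(z)|\le Cs_l^{\,r_+(n-l+1)}$. Lemma 2 now gives
$$\|\Theta(B_nG)\|_{(-\infty,x]}\le Cs_l^{\,r_+(n-l+1)-K-x}\|G\|_2\le Cs_l\|G\|_2 .$$
Since $s_l=\rho^{2^l}$ and $2^l\ge c\,2^{n-x/r_+}$, the lemma follows. □

We measure the effect of noise by
$$\Delta(\epsilon,x)=\sup\{\|f\|_{[T,x]}:\ f\in\mathcal P_J,\ \|f\|\le1,\ \|f\|_E\le\epsilon\}.$$
Suppose that $\|f\|\le1$ and that we observe $g$ with $\|g-f\|_E\le\epsilon$. No method has worst-case error on $[T,x]$ below $\Delta(\epsilon,x)$, because the datum $g=0$ cannot distinguish an admissible $f$ from $-f$. The constrained minimum norm solution $f^*$ of [6, Section 5] has error at most $2\Delta(\epsilon,x)$, because $(f-f^*)/2$ is admissible.

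**Theorem 2** *Assume (A1)–(A3) and $r_+>0$, and let $E$ be bounded with $|E|>0$. Put $\kappa(x)=2^{-2^Jx/r_+}$. There are $c,C>0$ and $x_0$ such that*
$$c\,\epsilon^{C\kappa(x)}\le\Delta(\epsilon,x)\le C\,\epsilon^{c\kappa(x)}\qquad(0<\epsilon\le1,\ x\ge x_0).$$
*Consequently, for every sufficiently small fixed tolerance $\delta>0$,*
$$\sup\{x\geq T:\Delta(\epsilon,x)\le\delta\}=2^{-J}r_+\log_2\log(1/\epsilon)+O(1)\qquad(\epsilon\to0).$$

*Proof:* By dilation, take $J=0$. Fix an integer $q\ge T+L$.

For the upper bound, first suppose that $\|f\|\le1$ and $\|f\|_{[-L,L]}\le\epsilon$. For $x\geq0$ and $n\geq1$, Lemmas 4, 7 and 8 give
$$\|f\|_{[0,x]}\le e^{C_02^n}\epsilon+C\exp\big(-c\,2^{n-x/r_+}\big).$$
Choose the largest $n\geq1$ with $C_02^n\le\frac12\log(1/\epsilon)$. This yields
$$\|f\|_{[0,x]}\le C\epsilon^{c\kappa(x)}.\tag{5.1}$$
If there is no such $n$, then $\epsilon$ is bounded below and (5.1) is immediate.

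The interval supplied by Lemma 5 lies in $(-\infty,T]$ and contains some $2^{-j}[k-L,k+L]$ with $j\geq0$. Apply (5.1) to $2^{-(j+1)/2}f(2^{-j}(t+k))$. We obtain $\gamma>0$ such that
$$\|f\|_{[T,q+L]}\le C\|f\|_E^{\gamma}\qquad(f\in\mathcal P_0,\ \|f\|\le1).\tag{5.2}$$
A second application of (5.1), to a fixed multiple of $f(t+q)$, proves the upper bound.

For the lower bound, take $f=\Theta(z^qB_n)$. Then $\|f\|\le C$, and Lemma 8 gives $\|f\|_E\le Ce^{-c2^n}$. Choose the least $n\ge0$ with $e^{-c2^n}\le\epsilon$. A fixed multiple of $f$ is then admissible, and $2^n\le C\log(e/\epsilon)$.

For $1\le l\le n$, the coefficient of $z^{r_+(n-l)}$ in $B_n$ is, up to sign, the sum of all products of $r_+l$ of its zeros. The product of the zeros $p^{2^j}$ with $j\le l$ has modulus at least $e^{-C2^l}$. Every other product is obtained by exchanging $h\ge1$ of these zeros for zeros with $j>l$. Relative to the first product, the moduli of the others sum to at most $\sum_{h\ge1}\mu^h$, where
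$$\mu=\Big(\sum_{p}\sum_{1\le j\le l}|p|^{-2^j}\Big)\Big(\sum_{p}\sum_{j>l}|p|^{2^j}\Big)\le C(\rho^2/\rho_1)^{2^l}.$$
There is a fixed $l_0\geq1$ such that $\mu\le1/3$ for $l\ge l_0$. Hence
$$|c_{0,\,q+r_+(n-l)}|\ge\tfrac12e^{-C2^l}\quad(l_0\le l\le n),\qquad c_{0,\,q+r_+n}=1 .$$

Let $x\ge q+N+r_+l_0$, and put $i=\lfloor(x-q-N)/r_+\rfloor-l_0\geq0$. Set $k=q+r_+i$ if $n\ge i+l_0$, and $k=q+r_+n$ otherwise. In both cases $[k-N,k+N]\subset[T,x]$. Lemma 3 gives
$$\|f\|_{[T,x]}\ge c|c_{0,k}|\ge c\exp\big(-C2^{n-x/r_+}\big)\ge c\,\epsilon^{C\kappa(x)}.$$

Finally, let $\delta$ be smaller than the constant $c$ in the lower bound. For small $\epsilon$, the two bounds show that $\Delta(\epsilon,x)$ passes the level $\delta$ where $\kappa(x)\log(1/\epsilon)$ lies between two positive constants. Taking logarithms gives the last assertion. □

By reflection, $r_-$ governs extrapolation into the past in the same way. The sum of the two integers governs the spectrum.

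**Theorem 3** *Assume (A1)–(A3) and $r=r_++r_->0$, and let $E$ be bounded with $|E|>0$. Then $HH^*$ is compact and has infinite rank. Its positive eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$ satisfy*
$$\exp\big(-C2^{k/r}\big)\le\lambda_k\le C\exp\big(-c\,2^{k/r}\big).$$

*Proof:* Take $J=0$ and, by reflection, assume that $r_+>0$. We apply the min-max principle to the form $\|f\|_E^2$ on $\mathcal P_0$.

Let $\tilde B_n$ be the analogue of $B_n$ for $a(1/z)$. Choose a positive integer $q'$ with $E\subset[K-q',q'-K]$. The signals
$$f=\Theta\big(z^{q'}B_n(z)G(z)+z^{-q'}\tilde B_n(1/z)\tilde G(1/z)\big),\qquad G,\tilde G\in\mathcal H^2,$$
form a closed subspace of codimension $2q'-1+rn$, on which $\|G\|_2+\|\tilde G\|_2\le C\|f\|$. Lemma 8 bounds the first term on $E$. Its reflection bounds the second term if $r_->0$, and that term vanishes on $E$ if $r_-=0$. Thus $\|f\|_E\le Ce^{-c2^n}\|f\|$ on this subspace. This proves compactness and the bound $\lambda_{2q'-1+rn}\le Ce^{-c2^n}$.

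For the lower bound, translate $E$ by an integer so that (5.2) holds with $q=0$. For $n\ge2$, the functions $\theta_{0k}$ with $-r_-n<k<r_+n$ span a space of dimension $rn-1$. For $f$ in this space, $F_0^+=V$ in Lemma 7. If $r_->0$, the same holds after reflection. Hence $\|f\|\le e^{C2^n}\|f\|_{[-L,L]}$. If $\|f\|=1$, then (5.2) gives $\|f\|_E\ge e^{-C2^n}$. Therefore $\lambda_{rn-2}\ge e^{-C2^n}$. Monotonicity of $\lambda_k$ extends both bounds to all $k$. □

## 6 Examples

*Finite filters.* If $m$ is a Laurent polynomial, then $\nu\ge0$, so $d\le0$ and $r_+=r_-=0$. This covers the Haar, Daubechies, coiflet and spline spaces. Extrapolation from $[-T,T]$ stops at $\pm2^{-J}\lceil2^JT\rceil$, whatever the filter length, in agreement with [4], [5].

*Causal recursive filters.* Suppose that (A1) and (A2) hold with $m(z)=(1+z)^n/Q_0(z)$, where $Q_0$ is a nonconstant polynomial whose zeros lie outside the closed unit disk. The causal half-band Butterworth filters of order at least two have this form; see [3]. Here $\nu\le0$ on $\Omega$, and (2.2) gives $r_+=0<r_-$. Any set of positive measure determines the entire past, whereas forward extrapolation from $[-T,T]$ stops at $2^{-J}\lceil2^JT\rceil$.

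*A change of phase.* Let $\phi$ satisfy (A1) and (A2). For $p,p'\in(0,1)$, put
$$A_{p,p'}(z)=\frac{(z-p)(1-p'z)}{(1-pz)(z-p')}.$$
This function is unimodular on $\mathbf T$ and equals $1$ at $z=1$. Multiplying $\hat\phi(\xi)$ by $\prod_{j\ge1}A_{p,p'}(e^{-i2^{-j}\xi})$ gives a scaling function which satisfies (A1) and (A2), with filter $mA_{p,p'}$.

Choose $p,p'$ so that $\log p/\log p'$ is not an integer power of $2$. Require also that neither logarithm equals $\pm2^i\log|\sigma|$, for $i\in\mathbf Z$ and a zero or pole $\sigma\in\Omega$ of $m$. In (2.2) the new zeros and poles then interact neither with one another nor with the old ones. The function $d$ acquires the value $1$ at $p'^{\,2^j}$ and $p^{-2^j}$, $j\ge1$, and is otherwise unchanged. Both $r_+$ and $r_-$ increase by one.

Starting from a Daubechies function, we obtain a real orthonormal scaling function with the same $|\hat\phi|$, and hence the same finite Sobolev regularity. Yet every signal in its wavelet subspaces is determined by its values on any set of positive measure. Thus Sobolev regularity does not determine $\Pi$.

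This construction also gives a result beyond rational filters. Let $\mathcal M$ be the set of $m\in C^2(\mathbf T)$ such that $m(1)=\sqrt2$, $|m(z)|^2+|m(-z)|^2=2$, and $m(z)\ne0$ for $\operatorname{Re}z\ge0$. It is relatively open in a closed subset of $C^2(\mathbf T)$, so it is a Baire space. By Mallat's theorem [7], each $m\in\mathcal M$ defines an orthonormal scaling function through $\hat\phi(\xi)=\prod_{j\ge1}2^{-1/2}m(e^{-i2^{-j}\xi})$.

**Corollary 2** *For $m$ in a dense $G_\delta$ subset of $\mathcal M$, we have $\mathcal U_J=\mathcal P_J$ for every $J$ and every interval $E$ of positive length.*

*Proof:* By Baire's theorem, it suffices to treat one $J$ and one interval $E$ with rational endpoints. For $g\in L^2(\mathbf R)$, the sequence $\Phi_mg=(\langle g,\phi_{Ji}\rangle)_i\in\ell^2$ depends continuously on $m$. When $\hat g$ is bounded and compactly supported, this follows from Parseval's identity and bounded pointwise convergence of the products. The general case follows from $\|\Phi_m\|\le1$.

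The equality $\mathcal U_J=\mathcal P_J$ means that, for every $k\in\mathbf Z$ and $n\geq1$, some $g\in L^2(E)$ has $\Phi_mg$ at distance less than $1/n$ from the $k$th unit vector. It therefore defines a $G_\delta$ set.

For density, write $m(z)=X(z^2)+zY(z^2)$. Then $(X,Y)$ is a $C^2$ loop in the unit sphere of $\mathbf C^2$, so it omits a point. Project stereographically from that point. Approximate the projected loop in $C^2$ by real trigonometric polynomials with the same value at $z=1$, and project back. This shows that rational filters are dense in $\mathcal M$. Multiplication by $A_{p,p'}$, with $p,p'$ as above and both close to $1/2$, is an arbitrarily small perturbation which makes $r_+$ and $r_-$ positive. Theorem 1 completes the proof. □

## 7 Conclusion

For rational filters, we have made the decomposition of Lin and Kuo explicit for every measurable observation set. The reduced poles decide whether a segment determines a bounded interval, a half-line or the whole signal. For bounded observation sets and under (A3), their numbers also determine the decay of the eigenvalues and the range of noisy extrapolation. We have not determined the sharp rates when (A3) fails. For filters that are not rational we have proved only the generic statement of Corollary 2, and we leave a criterion for an individual filter open.
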